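# A Letter on the Exact BIBS Stability Condition for In-Parameter-Linear Nonlinear Neural Architectures with Gradient Learnings

Claude

*Autonomous unpublished manuscript*

*Abstract* — This letter gives a necessary and sufficient condition for bounded-input bounded-state (BIBS) stability of incremental gradient learning in in-parameter-linear nonlinear neural architectures with Lipschitz features on a connected input domain. Neither contraction nor persistent excitation is assumed. With four or more independent features, the weights stay bounded for every order of the data if and only if the architecture reproduces the target exactly. With three features there is one explicit exceptional family, and with two the condition is a Lipschitz bound. From three features on, every unstable case has worst-case growth of exact order $\sqrt{k}$ at a constant learning rate, even for noise-free polynomial targets. The exact order of the weight bound under leakage follows.

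## I. Introduction

THE weights of a real-time learning system should stay bounded in whatever order its data arrive. For in-parameter-linear nonlinear neural architectures (IPLNAs), Bukovsky et al. [1] write gradient learning as $w(k+1)=A(k)w(k)+B(k)u(k)$. Their main theorem gives BIBS stability, with a bound of order $1/(1-M_A)$, if $M_A=\sup_k\|A(k)\|<1$. However, the gradient rule has $A(k)=I-\eta gg^T$, which fixes every vector orthogonal to the feature vector $g$. With two or more weights, that hypothesis therefore needs a modification of the rule, such as leakage.

A gradient step is a relaxed projection onto a hyperplane, and the closest results without contraction are the following.

- **Finite data sets** give bounded weights, by Aharoni, Duchet and Wajnryb [2] and Meshulam [3]. Recent extensions are [4], [5], and related path-length bounds are in [6], [7]. All of these concern finite families.
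- **Infinite families of lines in the plane** give bounded orthogonal projections if the lines are non-parallel and their intersection points form a bounded set. This is due to Bárány, Goodman and Pollack [8], who also treat certain families of lines in higher dimensions; see the account in [5].
- **Parameter drift and bursting** can be caused by suitably chosen bounded disturbances when excitation is lacking [9], [10].

These results do not decide the usual case of an IPLNA that learns a fixed function of a continuous input. The purpose of this letter is to decide that case for every number of weights and every bounded target, noisy or not. The sufficient condition for two weights is a relaxed-step version of [8]. To our knowledge, the classification and the matching growth rates for three or more weights are new.

The proofs borrow two classical ideas. The loop integral in Lemma 3 is the pitch of a closed ruled surface [11], and it acts like a geometric phase in a dissipative system [12]. Curves whose tangent lines meet pairwise are familiar from algebraic geometry [13, Sec. IV.3].

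Vectors are set in plain type, $|\cdot|$ is the Euclidean norm, and $C$ denotes constants that may change from line to line.

## II. Background on IPLNAs, Data Sources, and Gradient Learnings

This section fixes the architectures, the data, and the learning rates.

***Definition 1:*** Let $X\subset\mathbb R^m$ be compact, with any two points joined by a Lipschitz path in $X$. An IPLNA is a model $\tilde y=w\cdot g(x)$, where $g:X\to\mathbb R^n$ is Lipschitz and nowhere zero, and $g(X)$ spans $\mathbb R^n$. A *data source* is a bounded set $D\subset X\times\mathbb R$ containing at least one pair $(x,y)$ for each $x\in X$. A *stream* is any sequence in $D$. □

This includes polynomial units, Gaussian kernel expansions, and random-feature networks with sigmoid or ReLU units and a bias. The spanning assumption loses nothing, because weights orthogonal to $g(X)$ never change.

The gradient rule is $w(k+1)=w(k)+\eta(k)\,(y(k)-g\cdot w(k))\,g$ with $g=g(x(k))$. With $a=g/|g|$, $b=y/|g|$ and $\lambda=\eta|g|^2$, it reads

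$$w(k+1)=w(k)+\lambda(k)\big(b(k)-a(k)\cdot w(k)\big)a(k).\tag{1}$$

We assume that, for some $\delta\in(0,1)$ and a fixed schedule $\gamma_k>0$,

$$\delta\gamma_k\le\lambda(k)\le\gamma_k\le2-\delta,\qquad T_k=\sum_{j<k}\gamma_j\to\infty.\tag{2}$$

We call $T_k$ the *learning time*. Within these limits, $\lambda(k)$ may depend arbitrarily on the data and the weights. Tab. 1 gives examples.

**Tab. 1:** Learning rules that satisfy (2), with $\bar g=\max_X|g|$

| Rule | Learning rate | Order of $T_k$ |
|---|---|---|
| Gradient descent (LMS) | $\eta=\mu$, $\ 0<\mu\bar g^2<2$ | $k$ |
| Normalized (NLMS) | $\eta=\mu/(\lvert g\rvert^2+\epsilon)$, $\ 0<\mu<2$, $\ \epsilon\ge0$ | $k$ |
| Clipped adaptive rate | any law with $\delta\le\lambda\le2-\delta$ | $k$ |
| Decaying rate | $\eta=\mu_k$, $\ \sup\mu_k\bar g^2<2$, $\ \sum\mu_k=\infty$ | $\sum_{j<k}\mu_j$ |

Let $Z$ be the closure of the set of all pairs $\pm(a,b)$ arising from $D$, and put $\bar b=\max_Z|b|$. Elements of $Z$ are *unit samples*, and their nonzero multiples are *samples*. A sample $(a,b)$ has *direction* $a$ and stands for the equation $a\cdot c=b$.

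Samples are *independent* if their directions are linearly independent, and *consistent* if their equations have a common solution. The source is *realizable* if all samples are consistent, i.e., $y=w^*\cdot g(x)$ on $D$ for some $w^*$.

## III. Exact BIBS Condition for IPLNA Gradient Learnings

This section states the classification and proves it, apart from one geometric lemma proved in the Appendix.

***Definition 2:*** System (1) is *BIBS stable on $D$* if $\sup_k|w(k)|<\infty$ for every $w(0)$ and every stream. □

***Definition 3:*** Let $n=3$. The source is a *tripod* if there are a basis $d_1,d_2,d_3$ and numbers $y_0,\dots,y_3$ such that, with $d_0=d_1+d_2+d_3$, the samples are exactly the nonzero multiples of points on the three segments from $(d_0,y_0)$ to $(d_i,y_i)$. For distinct $i,j\in\{1,2,3\}$, define the spherical triangle

$$\Delta_{ij}=\{u:\ |u|=1,\ d_0\cdot u\ge0,\ d_i\cdot u\le0,\ d_j\cdot u\le0\},$$

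and let $m_{ij}$ be its vertex orthogonal to $d_0$ and $d_i$. The tripod is *short* if

$$m_{ij}\cdot u\ge m_{ij}\cdot m_{ji}\qquad\text{for all } u\in\Delta_{ij}\text{ and all } i\ne j.\quad\square\tag{3}$$

***Theorem 1:*** Under (2), system (1) is BIBS stable on $D$ if and only if one of the following holds:

- (a) $D$ is realizable;
- (b) $n=1$, or $n=2$ and $|b-b'|\le C|a-a'|$ for all $(a,b),(a',b')\in Z$ and some $C$;
- (c) $n=3$ and $D$ is a short tripod.

In these cases $|w(k)|\le|w(0)|+K$, where $K$ depends only on $Z$ and $\delta$. For every source,

$$|w(k)|^2\le|w(0)|^2+\bar b^{\,2}T_k/\delta.\tag{4}$$

If $n\ge3$ and neither (a) nor (c) holds, the order in (4) is attained. Namely, there is $\kappa>0$ such that for each large $k$ some stream gives $\max_{j\le k}|w(j)|\ge\kappa\sqrt{T_k}-|w(0)|$, and a single stream gives

$$\limsup_{k\to\infty}|w(k)|/\sqrt{T_k}\ge\kappa.\tag{5}$$

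These streams depend neither on $w(0)$ nor on the choice of rates within (2). □

The proof rests on four lemmas. The first gives stability through an invariant convex set.

Call $h:\mathbb R^n\to\mathbb R$ a *potential* if it is positively homogeneous of degree one, is $C^1$ off the origin, and for some $L$ satisfies

$$|a\cdot\nabla h(u)-b|\le L|a\cdot u|\qquad\text{for all }|u|=1,\ (a,b)\in Z.\tag{6}$$

For $n\ge2$, every unit $u$ is within $\sqrt2|a\cdot u|$ of a unit vector orthogonal to $a$. Hence (6) holds if $h$ is $C^{1,1}$ on the sphere (has a Lipschitz gradient) and

$$a\cdot\nabla h(u)=b\qquad\text{whenever }(a,b)\in Z,\ |u|=1,\ u\perp a.\tag{7}$$

***Lemma 1:*** If a potential exists, then $|w(k)|\le|w(0)|+2M+2L/\delta$, where $M=\max_{|u|=1}|h(u)|$. □

***Proof:*** Put $R=\max\{|w(0)|+M,\,2L/\delta\}$ and $H(v)=h(v)+R|v|$. The convex set

$$\mathcal K=\{w:\ v\cdot w\le H(v)\ \text{for all }v\}$$

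contains $0$ and $w(0)$, and it lies in the ball of radius $R+M$.

Let $|u|=1$ and $t=a\cdot u$. For $0\le s\le2$, the vector $v=u-sta$ satisfies $|a\cdot v|\le|t||v|$. So (6) gives

$$h(u-\lambda ta)-h(u)+\lambda tb=\int_0^\lambda t\,\big(b-a\cdot\nabla h(u-sta)\big)\,ds\le L\lambda t^2.$$

Also $|u-\lambda ta|=(1-\lambda(2-\lambda)t^2)^{1/2}\le1-\delta\lambda t^2/2$. Therefore the update $w^+$ of any $w\in\mathcal K$ satisfies

$$u\cdot w^+=(u-\lambda ta)\cdot w+\lambda tb\le H(u-\lambda ta)+\lambda tb\le H(u).$$

Thus $\mathcal K$ is invariant. ∎

The lower bounds need three preparations.

*Energy.* With $s=\lambda(b-a\cdot w)$, one step gives

$$|w^+|^2-|w|^2=2sb-\frac{2-\lambda}{\lambda}s^2\le\frac{\lambda b^2}{2-\lambda}.\tag{8}$$

Summing proves (4).

*Drift.* Say that $D$ *drifts* if there is $\kappa>0$ with the following property. For every large $T$ and every starting index, some finite stream of learning time at most $T$ moves $w=0$ to norm at least $\kappa\sqrt T$, for all rates allowed by (2).

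Repeat one sample until the corresponding $\gamma_k$ sum to at least $1$. This costs learning time at most $3$. Since $(1-\lambda(k))^2\le e^{-\delta^2\gamma_k}$, it acts as a single step (1) with rate in $[\varepsilon,2-\varepsilon]$, where $\varepsilon=1-e^{-\delta^2/2}$.

To prove drift, it therefore suffices to reach norm at least $N/C$ from $0$ in $O(N^2)$ such steps, for every large $N$. All of $Z$ may be used, because the outcome of a finite list is continuous in its samples, uniformly in the rates.

*Sweeps.* A *sweep* makes one such step with each of several independent unit samples. Let $F$ be their solution set and $s_*$ the least singular value of their matrix of directions. Then

$$\operatorname{dist}(w^{\rm after},F)^2\le\Big(1-\frac{\varepsilon s_*^2}{4n^2}\Big)\operatorname{dist}(w,F)^2.\tag{9}$$

Indeed, if $r_i$ is the error met at step $i$, the squared distance drops by at least $\varepsilon\sum r_i^2$. Each error at the start of the sweep is at most $2\sum|r_i|$ in modulus, so $s_*^2\operatorname{dist}(w,F)^2\le4n^2\sum r_i^2$.

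***Lemma 2:*** If $D$ does not drift, then

**(H1)** every set of samples whose directions do not span $\mathbb R^n$ is consistent. □

***Proof:*** An inconsistent set has $(0,1)$ in its span. In a set violating (H1), take a minimal subset $(a_0,b_0),\dots,(a_r,b_r)$ with this property. Its directions satisfy exactly one linear relation up to scale, and all its coefficients are nonzero. So any $r$ of them form a basis of their span $V\ne\mathbb R^n$.

Let $c_i\in V$ solve all these equations except the $i$th, which it must violate. For $i,j\ge1$, we have $a_j\cdot(c_i-c_0)\ne0$ exactly when $i=j$, so the differences $c_i-c_0$ span $V$. Hence there is $\kappa_0>0$ with $\max_i|b-a\cdot c_i|\ge\kappa_0$ for every unit sample with $\operatorname{dist}(a,V)\le1/2$.

Since $X$ is connected, for every large $N$ there is a unit sample with $\operatorname{dist}(a,V)=1/N$. Substitute it for a sample $i$ with $|b-a\cdot c_i|\ge\kappa_0$. The new directions span a volume of order $1/N$, so $s_*\ge1/(CN)$.

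Every common solution has the form $c_i+v$ with $v\perp V$ and $|a\cdot v|\ge\kappa_0$, so its norm is at least $\kappa_0N$. By (9), $O(N^2)$ sweeps from $0$ halve the distance to the solution set. Then $|w|\ge\kappa_0N/2$, and $D$ drifts. ∎

***Definition 4:*** A *route* is a Lipschitz path $u(s)$ on the unit sphere, divided into finitely many closed pieces. Each piece carries continuous paths of *active samples* $(a_i(s),b_i(s))$, with $a_i$ Lipschitz, that are independent for every $s$ and satisfy

$$a_i(s)\cdot u(s)=0,\qquad u'(s)\in\operatorname{span}\{a_i(s)\}\ \text{ a.e.}$$

Its *gain* is $\int c(s)\cdot u'(s)\,ds$, where $c(s)$ solves the active equations. □

The gain does not depend on the choice of $c(s)$, and it changes sign when the route is reversed.

***Lemma 3:*** If $D$ does not drift, then

**(H2)** every closed route has zero gain. □

***Proof:*** Suppose that a closed route has gain $\Gamma>0$. Let $P(s)$ be the orthogonal projector onto the span of the active directions, and let $c(s)$ be the least-norm solution. On each piece, $P$ is Lipschitz and $c$ is uniformly continuous. By (9), a sweep contracts $|P(s)w-c(s)|$ by a uniform factor $q<1$.

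Cut each piece into $N$ equal cells. At the left endpoint $s_j$ of each cell, make one sweep through its active samples. At the first cell of each piece, make $N$ sweeps instead. Starting from $0$, go around the route $\lfloor\theta^2N\rfloor$ times, where $\theta>0$ is small and fixed.

This takes at most $C\theta^2N^2$ steps, so (8) gives $|w|\le C\theta N$ throughout. Here and below, the constants do not depend on $\theta$ or $N$.

Let $w_j$ be the weights after the sweeps at $s_j$. Let $u_j,P_j,c_j$ be the values there, and put $E_j=|P_jw_j-c_j|$. At the first cell of a piece, $E_j\le Cq^N(N+1)=o(1)$ as $N\to\infty$. Within a piece,

$$E_{j+1}\le q\,(E_j+C\theta+o(1)).$$

Thus $E_j\le C\theta+o(1)$ uniformly in $j$.

The sweeps at $s_{j+1}$ do not change $u_{j+1}\cdot w$. Moreover, $(I-P_j)(u_{j+1}-u_j)=O(N^{-2})$, because $u'=Pu'$. Therefore

$$u_{j+1}\cdot w_{j+1}-u_j\cdot w_j=(u_{j+1}-u_j)\cdot w_j=(u_{j+1}-u_j)\cdot c_j+O\Big(\frac{\theta+o(1)}{N}\Big).\tag{10}$$

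Summing (10), each lap increases $u_0\cdot w$ by $\Gamma+O(\theta)+o(1)$. This is at least $\Gamma/2$ for small $\theta$ and large $N$. The final norm is at least $\lfloor\theta^2N\rfloor\Gamma/2$, so $D$ drifts. ∎

***Lemma 4:*** (i) If $n\ge3$, (H1) and (H2) hold, and $D$ is not realizable, then $n=3$ and $D$ is a short tripod. (ii) Every short tripod has a potential. □

***Proof of Theorem 1:*** For sufficiency, apply Lemma 1 with the following potentials.

- In case (a), take $h(u)=w^*\cdot u$.
- For $n=1$, take $h=0$ and $L=\bar b$.
- For $n=2$, extend $b$ to a Lipschitz function of $a$ on the circle and take its odd part. Then $h(\cos\theta,\sin\theta)=\int_0^\theta b(-\sin\phi,\cos\phi)\,d\phi$ is periodic, is $C^{1,1}$, and satisfies (7).
- In case (c), use Lemma 4(ii).

Next, suppose that $D$ drifts. For the rates actually used, (1) is affine with a nonexpansive linear part. So the weights differ by at most $|w(k_0)|$ from those started at $0$ at index $k_0$. Taking $k_0=0$ and $T=T_k$ gives the stated bound on $\max_{j\le k}|w(j)|$.

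For (5), concatenate drifting streams, choosing $T$ for the stage that starts at $k_0$ so that $T/(1+T_{k_0})\to\infty$. At the end of the stage, $|w(k)|\ge\kappa\sqrt T-|w(k_0)|$ and $T_k\le T_{k_0}+T$. Bounding $|w(k_0)|$ by (4) gives (5).

If $n\ge3$ and (a) and (c) fail, then $D$ drifts by Lemmas 2, 3 and 4(i).

Finally, let $n=2$ and let (b) fail. If (H1) fails, $D$ drifts. Otherwise there are independent pairs of unit samples with $|b-b'|/|a-a'|$ arbitrarily large, and the solution of such a pair has at least this norm. By (9), sweeps approach that solution from any start. Concatenation gives an unbounded sequence of weights. ∎

## IV. Connotations to Common BIBS and ISS Stability

For most architectures, Theorem 1 reduces to a single condition.

***Corollary:*** Suppose that $n\ge4$, or that $n=3$, $X$ is a convex body, and $g$ is analytic in its interior. Then (1) is BIBS stable on $D$ if and only if $D$ is realizable. Otherwise some stream gives (5). □

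***Proof:*** In a tripod, $g(X)$ lies in a union of three planes, so a product of three nonzero linear forms in $g$ vanishes. By analyticity, one of the forms vanishes on $g(X)$, contrary to Definition 1. ∎

The exceptional case does occur for piecewise linear features. Let $d_1,d_2,d_3$ be the standard basis, let $y_0=1$ and $y_1=y_2=y_3=0$, and let $(g(x),y)$ run along the three segments. This source is not realizable. The vertices of $\Delta_{12}$ are $m_{12}=(0,-1,1)/\sqrt2$, $m_{21}=(-1,0,1)/\sqrt2$ and $(0,0,1)$. All three lie in the convex cap $m_{12}\cdot u\ge1/2$, so (3) holds by symmetry.

To compare with [1] where its hypothesis holds, add a leakage $\sigma\in(0,1)$:

$$w(k+1)=(1-\sigma)\big[w(k)+\lambda(k)(b(k)-a(k)\cdot w(k))a(k)\big],\qquad\delta\le\lambda(k)\le2-\delta.\tag{11}$$

For $n\ge2$ this system has $M_A=1-\sigma$. Let $G(\sigma)$ be the supremum of $|w(k)|$ over all $k$, streams and rates, with $w(0)=0$. Linearity gives the input-to-state (ISS) type estimate

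$$|w(k)|\le(1-\sigma)^k|w(0)|+G(\sigma).$$

The argument of [1] yields $G(\sigma)=O(1/\sigma)$. The true order is as follows.

***Theorem 2:*** For every source, $G(\sigma)\le\bar b\sqrt{2/(\delta\sigma)}$. In cases (a)–(c), $G$ is bounded uniformly in $\sigma$. In all other cases with $n\ge3$, $G(\sigma)=\Theta(\sigma^{-1/2})$ as $\sigma\to0$. □

***Proof:*** By (8), $|w^+|^2\le(1-\sigma)(|w|^2+2\bar b^{\,2}/\delta)$, which gives the first bound. The set $\mathcal K$ of Lemma 1 is convex and contains $0$, so it is also invariant under (11). This gives the second claim.

In the remaining cases, $D$ drifts under (2) with $\gamma_k=2-\delta$ and with $\delta/2$ as the margin. Take $k=\lfloor\theta/\sigma\rfloor$. Some stream of at most $k$ steps moves the weights of (1) from $0$ to norm at least $\kappa\sqrt k$. By (8), each leakage displaces the weights by at most $C\sigma\sqrt k$, and the steps (1) are nonexpansive. So (11) reaches norm at least $(\kappa-C\theta)\sqrt k$. Choose $\theta=\kappa/(2C)$. ∎

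## V. Consequences to Real Applications

Consider the quadratic unit $g(x)=(1,x,x^2)$ learning the noise-free target $y=x^3$ on $[0,1]$. By the Corollary, its worst-case weights grow like $\sqrt k$ under LMS or NLMS, however small the constant rate. A decaying rate with divergent sum only slows this to $\sqrt{T_k}$.

Any three of the planes $w\cdot g(x)=x^3$ meet in a single point. That point is the coefficient vector of $x^3-\prod_{i=1}^3(x-x_i)$, which has norm at most $\sqrt{19}$. Thus bounded intersection points, which suffice for lines in the plane [8], do not suffice for planes in space.

Along the drifting streams, $\|A(k)\|=1$ at every step, exactly as for a realizable source. Monitoring the norm or the spectral radius of $A(k)$ therefore cannot separate the stable from the unstable cases. In the setting of the Corollary, any approximation error calls for a safeguard if boundedness must hold for every stream. For leakage, Theorem 2 gives the resulting weight range.

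These are worst-case statements and do not describe independently sampled data. Momentum rules and recursive least squares are not covered. For $n=2$, stability is decided, but the growth rate in the unstable case is not determined in general.

## VI. Conclusions

This letter replaced a sufficient contraction condition with an exact BIBS condition for gradient learning of IPLNAs on connected input domains. From three features on, stability is equivalent to exact realizability, apart from short tripods. In that range, worst-case weights are either uniformly bounded or grow like the square root of the learning time. With leakage, their bound is correspondingly $O(1)$ or of exact order $(1-M_A)^{-1/2}$.

## Appendix

Parts A–C prove Lemma 4(i) and assume its hypotheses. Part D proves Lemma 4(ii).

Shifting the origin of the weight space to $c_0$ replaces $b$ by $b-a\cdot c_0$. This preserves (H1), (H2), short tripods and the existence of a potential, so we shift freely.

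### A. Tangent lines of sample paths meet

By (H1), $b$ is a function of $a$ on $Z$. It is continuous because $Z$ is compact. Let $z(t)=(a(t),b(t))$ be a path in $Z$ on a compact interval, with $a$ Lipschitz. We show that $z$ is Lipschitz and that, for any samples $z_1,\dots,z_{n-3}$,

$$\det\big(z_1,\dots,z_{n-3},z(s),z'(s),z(t),z'(t)\big)=0\quad\text{for a.e. }(s,t).\tag{12}$$

By (H1), at most $n$ samples with dependent directions are linearly dependent in $\mathbb R^{n+1}$. So (12) needs proof only where $z_1,\dots,z_{n-3},z(s),z(t)$ are independent.

Let $E$ be the span of the directions of the independent samples $z_1,\dots,z_{n-3}$, and shift so that their targets vanish. Where $a(t)\notin E$, the vector $z(t)$ equals, modulo $E\times\{0\}$, a positive multiple of $(p(t),f(t))$, with $p(t)$ a unit vector in $E^\perp\cong\mathbb R^3$.

For $p(s)\ne\pm p(t)$, let $\varphi$ be the angle between them and put $u=p(s)\times p(t)/\sin\varphi$. Let $c\in\operatorname{span}\{p(s),p(t)\}$ solve $p(s)\cdot c=f(s)$ and $p(t)\cdot c=f(t)$. Differentiating $|u|=1$ and $u\cdot p(s)=u\cdot p(t)=0$ gives

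$$\partial_su=-(u\cdot p'(s))\frac{p(s)-p(t)\cos\varphi}{\sin^2\varphi},\qquad c\cdot\partial_su=-(u\cdot p'(s))\frac{f(s)-f(t)\cos\varphi}{\sin^2\varphi},\tag{13}$$

and likewise for $t$. The directions of $z_1,\dots,z_{n-3},z(s),z(t)$ span $u^\perp$. So the boundary of any coordinate rectangle in this domain gives a closed route, and (H2) yields

$$\oint c\cdot du=0.\tag{14}$$

*Regularity.* Fix $t_0$ with $a(t_0)\notin E$, and put $p_0=p(t_0)$. We claim that near $t_0$,

$$|f(t_1)-f(t_2)|\le C\cdot\operatorname{length}\big(p|_{[t_1,t_2]}\big).\tag{15}$$

Take an interval $I$ around $t_0$ on which $p\cdot p_0>0$.

*Case 1: $\det(p,p',p_0)\ne0$ on a subset of $I$ of positive measure.* Then there is a compact interval $J\subset I$, with $p\ne p_0$ on $J$, such that

$$A_0(t)=\int_J(u\cdot p'(s))\frac{\cos\varphi}{\sin^2\varphi}\,ds$$

is nonzero at $t_0$. By (13), $\int_Jc\cdot\partial_su\,ds=A_0(t)f(t)+A_1(t)$, where $A_0$ and $A_1$ are smooth functions of $p(t)$ near $p_0$. By (14) on $J\times[t_1,t_2]$, the increment of this expression is at most $C$ times the length of $p|_{[t_1,t_2]}$ in modulus. Solving for $f$ gives (15).

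*Case 2: $\det(p,p',p_0)=0$ a.e. on $I$.* Shift so that $f(t_0)=0$, and let $\pi$ be the component of $p$ orthogonal to $p_0$. Then $v=\pi/|\pi|$ is constant on each component of $\{\pi\ne0\}$, and $|\pi|$ takes all small positive values there. By (H1), $f=0$ where $\pi=0$, and elsewhere $f=\beta(v)|\pi|$ with $\beta$ depending only on $v$.

Three distinct such vectors in an open half-circle can be labelled so that $v_2=\xi_1v_1+\xi_3v_3$ with $\xi_1,\xi_3>0$. For all large $\rho_i$, the pairs $(\rho_ip_0+v_i,\beta(v_i))$ are samples modulo $E\times\{0\}$. Choosing $\rho_2=\xi_1\rho_1+\xi_3\rho_3$, (H1) forces $\beta(v_2)=\xi_1\beta(v_1)+\xi_3\beta(v_3)$. So $\beta$ agrees with a linear function on each open half-circle and is bounded. This gives (15).

For every $t_0$, the samples $z_i$ can be chosen with $a(t_0)\notin E$. Hence $z$ is Lipschitz.

*Proof of (12).* Both $u$ and $c$ are now locally Lipschitz. Green's formula turns (14) into $\partial_sc\cdot\partial_tu=\partial_tc\cdot\partial_su$ a.e. We have $p(s)\cdot\partial_sc=f'(s)-p'(s)\cdot c$ and $p(t)\cdot\partial_sc=0$, and likewise for $t$. With (13), this gives

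$$\cos\varphi\,\Big[\big(f'(s)-p'(s)\cdot c\big)\,u\cdot p'(t)-\big(f'(t)-p'(t)\cdot c\big)\,u\cdot p'(s)\Big]=0.\tag{16}$$

The linear forms $(x,y)\mapsto u\cdot x$ and $(x,y)\mapsto y-c\cdot x$ are coordinates on $\mathbb R^4$ modulo the span of $(p,f)(s)$ and $(p,f)(t)$. So vanishing of the bracket is equivalent to (12).

It remains to treat the set where $p(s)\cdot p(t)=0$. A Lipschitz function of one variable has zero derivative a.e. on its zero set. Apply this in $s$, in $t$, and then to $t\mapsto p'(s)\cdot p(t)$. At almost every point of the set, $\operatorname{span}\{p(s),p'(s)\}$ is then orthogonal to $\operatorname{span}\{p(t),p'(t)\}$. In $\mathbb R^3$ this forces $p'(s)=0$ or $p'(t)=0$. By (15), $f'$ vanishes at the same point, and (12) follows.

### B. The samples form a star with $n$ arms

Since $D$ is not realizable, $Z$ spans $\mathbb R^{n+1}$. Choose a path $z$ as above whose values span $\mathbb R^{n+1}$, parametrized so that $|a'|=1$ a.e.

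Let the $z_i$ in (12) range over a basis of samples. This gives $(z\wedge z')(s)\wedge(z\wedge z')(t)=0$ a.e. By averaging, the identity holds for all pairs of Lebesgue points of $z\wedge z'$. So, on a set of full measure, the planes $\operatorname{span}\{z(t),z'(t)\}$ define projective lines that meet pairwise.

Such lines are coplanar or concurrent. They are not coplanar, since $z$ spans a space of dimension at least four. Thus the planes contain a common vector $z_0\ne0$, unique up to scale.

Modulo $z_0$, the vectors $z$ and $z'$ are parallel a.e. Hence the image of $z$ modulo $z_0$ stays on one ray over each interval where it is nonzero. Since $z$ spans, this image vanishes somewhere, so $z_0$ is a sample. The path can be extended to reach any unit sample up to sign, and uniqueness keeps $z_0$ the same.

Normalize and shift so that $z_0=(e,0)$ with $|e|=1$. We have shown that every sample not parallel to $z_0$ is a multiple of some $\rho z_0+\ell$, where $\ell=(v,\beta)\neq0$, $v\perp e$, and $\rho'z_0+\ell$ is a sample for all $\rho'\ge\rho$. Call such an $\ell$, up to positive scale, an *arm*. The arms span $e^\perp\times\mathbb R$.

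For any $n$ linearly independent arms, write $(0,1)=\sum\alpha_i\ell_i$. Then all $\alpha_i$ have the same strict sign:

- If some $\alpha_i=0$, then $z_0$ and samples on the other arms are inconsistent, while their directions span at most $n-1$ dimensions. This contradicts (H1).
- If the signs differ, there are arbitrarily large $\rho_i$ with $\sum\alpha_i\rho_i=0$. The $n$ samples $\rho_iz_0+\ell_i$ then contradict (H1).

Fix $n$ independent arms $\ell_i=(v_i,\beta_i)$, rescaled so that

$$\textstyle\sum v_i=0,\qquad\sum\beta_i\ne0.\tag{17}$$

Any $n-1$ of the $v_i$ are independent.

Let $\ell=\sum\xi_j\ell_j$ be any arm. If $\xi_i\ne0$, exchange $\ell_i$ for $\ell$ and write $\xi_i\sum_j\ell_j=\ell+\sum_{j\ne i}(\xi_i-\xi_j)\ell_j$. The sign property gives $\xi_i>\xi_j$ for all $j\ne i$. So only one $\xi_i$ is nonzero, and it is positive. There are therefore exactly $n$ arms.

Let $\rho_i$ now be the infimum of those $\rho$ for which all $\rho'z_0+\ell_i$ with $\rho'\ge\rho$ are samples. By (17) and (H1), such values, one for each arm, cannot sum to zero. Since $Z$ is closed, the $\rho_i$ are thus finite and attained, and $\sum\rho_i>0$.

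The vectors $d_i=\rho_ie+v_i$ form a basis whose sum is a positive multiple of $e$. For $n=3$, the source is therefore a tripod.

### C. Routes along the star

For a nonempty proper subset $S\subset\{1,\dots,n\}$, choose $c_S\perp e$ with $v_i\cdot c_S=\beta_i$ for $i\in S$. It solves all samples on these arms. Put

$$W_S=\operatorname{span}\{e,\ v_i:i\in S\},\qquad U_S=\{u:\ |u|=1,\ e\cdot u\ge0,\ d_i\cdot u<0\ \text{for } i\in S\}.$$

*Claim:* If $u$ and $\tilde u$ both lie in $U_S$, or both in $-U_S$, and $\tilde u-u\in W_S$, then they are joined by a route of gain $c_S\cdot(\tilde u-u)$.

By symmetry, consider $U_S$. If $e\cdot u=0$, pick $i\in S$ and apply to $u$ the rotations of the plane $\operatorname{span}\{e,v_i\}$ that take $e$ to $e\cos\theta+(v_i/|v_i|)\sin\theta$. For small $\theta\ge0$, this is a route with that vector as its only active direction. Since $v_i\cdot u<0$, it enters the part of $U_S$ where $e\cdot u>0$. Treat $\tilde u$ likewise.

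Now keep the component orthogonal to $W_S$ fixed, and join the two $W_S$-components by their segment, rescaled to constant norm. The path satisfies $e\cdot u>0$ and $d_i\cdot u<0$ for $i\in S$. Its active samples are $\rho z_0+\ell_i$ with $\rho=-v_i\cdot u/(e\cdot u)>\rho_i$, for $i\in S$. Their directions form a basis of $W_S\cap u^\perp$, so this is a route. All samples used are solved by $c_S$, which proves the claim.

*The case $n\ge4$ is impossible.* Take $S=\{1,2\}$, its complement $S'$, and $\nu=(v_1+v_2)/|v_1+v_2|$. By (17), $\nu\in W_S\cap W_{S'}$ and $(c_S-c_{S'})\cdot\nu\ne0$. Choose nonzero $e_1\in\operatorname{span}\{v_1,v_2\}$ and $e_2\in\operatorname{span}\{v_3,\dots,v_n\}$, both orthogonal to $\nu$.

The unit vectors in $e^\perp$ with $v_i\cdot u<0$ on $S$ and $v_i\cdot u>0$ on $S'$ form a nonempty relatively open set, contained in $U_S\cap(-U_{S'})$. They have the form

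$$u(x)=x-\zeta(x)\nu,\qquad\zeta(x)=\sqrt{1-|x|^2},$$

with $x$ in an open subset of $\{e,\nu\}^\perp$.

By the claim, the images of the corners of a small parallelogram with sides along $e_1$ and $e_2$ are joined by a closed route, using $S$ and $S'$ alternately. Its gain is $(c_S-c_{S'})\cdot\nu$ times the mixed second difference of $\zeta$. However,

$$-\zeta^3\,\partial_{e_1}\partial_{e_2}\zeta=(e_1\cdot e_2)(1-|x|^2)+(x\cdot e_1)(x\cdot e_2)$$

is a nonzero polynomial. So some such route has nonzero gain, contradicting (H2).

*For $n=3$ the tripod is short.* Let $\{i,j,l\}=\{1,2,3\}$ and put $c_l=c_{\{i,j\}}$. Let $\Sigma_l=\Delta_{ij}\cap e^\perp$, the arc from $m_{ij}$ to $m_{ji}$. The six arcs $\pm\Sigma_l$ tile the equator.

The half-equator $Q_i=\{u\perp e:\ |u|=1,\ v_i\cdot u\le0\}$ runs from $m=m_{ij}$ to $m_{il}=-m$. It passes through $\Sigma_l$, $-\Sigma_i$ and $\Sigma_j$, in this order, while $m\cdot u$ decreases. Also $W_{\{i\}}=m^\perp$.

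Suppose that (3) fails for $(i,j)$. Then $m\cdot u$ takes all values slightly below $m\cdot m_{ji}$ on the interior of $\Delta_{ij}$. So there is an open subarc of $-\Sigma_i$ on which any two points $u_1,u_2$ have partners $\tilde u_1,\tilde u_2$ in that interior with the same values of $m\cdot u$.

Apply the claim along $u_1\to\tilde u_1\to\tilde u_2\to u_2\to u_1$, using $U_{\{i\}}$, $U_{\{i,j\}}$, $U_{\{i\}}$ and $-U_{\{j,l\}}$, with $c_{\{i\}}=c_l$. The gain is $(c_l-c_i)\cdot(u_2-u_1)$. By (H2) it vanishes for all such $u_1,u_2$, so $c_l=c_i$. Then $D$ is realizable, a contradiction. This proves Lemma 4(i). ∎

### D. A potential for a short tripod

Shift so that $y_0=0$, and put $e=d_0/|d_0|$. Let $v_i$ be the component of $d_i$ orthogonal to $e$, and let $\beta_i=y_i$. Define $c_l$, $\Sigma_l$ and $Q_i$ as in Part C.

The vector $c_j-c_l$ is orthogonal to $e$ and $v_i$, so it is parallel to $m_{ij}$. Solve the three equations

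$$r_j+r_l=(c_j-c_l)\cdot m_{ij}$$

for $r_1,r_2,r_3$. Each equation is symmetric in $j$ and $l$, because $m_{il}=-m_{ij}$.

On the equator, set $h_0(u)=c_l\cdot u\pm r_l$ on $\pm\Sigma_l$. At the common endpoint $m_{ij}$ of $\Sigma_l$ and $-\Sigma_j$, the values and the tangential derivatives agree. Thus $h_0$ is odd and $C^{1,1}$.

Fix $i$ and put $m=m_{ij}$. Define $\chi$ on $[-1,1]$ by $\chi(m\cdot u)=h_0(u)-c_l\cdot u$ for $u\in Q_i$. It is affine on the two end intervals that correspond to $\Sigma_l$ and $\Sigma_j$, so it is $C^{1,1}$. On the sphere, put

$$h_i(u)=c_l\cdot u+\chi(m\cdot u).$$

This $C^{1,1}$ function has three properties.

1. It satisfies (7) for samples on segment $i$, since these have $a\perp m$ and $a\cdot c_l=b$.
2. On $Q_i$, it equals $h_0$ and has zero derivative in the direction $e$.
3. By (3), it equals $c_l\cdot u+r_l$ on $\Delta_{ij}$, and $c_j\cdot u+r_j$ on $\Delta_{il}$.

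Define the lunes $\Omega_i=\{u:\ |u|=1,\ e\cdot u\ge0,\ d_i\cdot u\le0\}$. Set $h=h_i$ on $\Omega_i$ and $h(u)=-h_i(-u)$ on $-\Omega_i$, and let $Y$ be the corresponding spherical gradient.

Two lunes in the same hemisphere overlap in $\pm\Delta_{ij}$, and lunes in opposite hemispheres overlap only on the equator. By properties 2 and 3, both $h$ and $Y$ are well defined. Within each lune,

$$|Y(\tilde u)-Y(u)|\le C|\tilde u-u|,\qquad|h(\tilde u)-h(u)-Y(u)\cdot(\tilde u-u)|\le C|\tilde u-u|^2.\tag{18}$$

The lunes are sections of polyhedral cones. So two lunes are either a positive distance apart, or, for $u$ in one and $\tilde u$ in the other, have a common point within $C|\tilde u-u|$ of both. Hence (18) holds on their union.

Whitney's extension theorem [14, Ch. VI, Thm. 4] states that data satisfying (18) on a compact set are the values and gradients of a $C^{1,1}$ function on $\mathbb R^3$. Restrict this function to the sphere and extend it homogeneously.

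Any unit vector orthogonal to a direction on segment $i$ lies in $\pm\Omega_i$. Property 1 therefore gives (7), and $h$ is a potential. ∎

## References

[1] I. Bukovsky, G. Dohnal, P. M. Benes, K. Ichiji, and N. Homma, "A letter on convergence of in-parameter-linear nonlinear neural architectures with gradient learnings," arXiv preprint, Nov. 2021.

[2] R. Aharoni, P. Duchet, and B. Wajnryb, "Successive projections on hyperplanes," *J. Math. Anal. Appl.*, vol. 103, pp. 134–138, 1984.

[3] R. Meshulam, "On products of contractions," *Discrete Math.*, vol. 154, pp. 307–310, 1996.

[4] H. H. Bauschke and T. T. Tung, "Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces," arXiv:2602.00544.

[5] D. Reem and Y. Censor, "On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging," arXiv:2607.25797.

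[6] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements," arXiv:1901.07516.

[7] A. Eamaz, "What does straight-through SGD converge to? Rounded activations and quantized weights," arXiv:2612.41547.

[8] I. Bárány, J. E. Goodman, and R. Pollack, "Do projections go to infinity?," in *Applied Geometry and Discrete Mathematics*, DIMACS Series, vol. 4, AMS, 1991.

[9] W. A. Sethares, D. A. Lawrence, C. R. Johnson, Jr., and R. R. Bitmead, "Parameter drift in LMS adaptive filters," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 34, pp. 868–879, 1986.

[10] K. S. Tsakalis, "Bursting scenaria in adaptive algorithms: performance limitations and some remedies," *Kybernetika*, vol. 33, pp. 17–40, 1997.

[11] H. Pottmann and J. Wallner, *Computational Line Geometry*. Springer, 2001.

[12] T. B. Kepler and M. L. Kagan, "Geometric phase shifts under adiabatic parameter changes in classical dissipative systems," *Phys. Rev. Lett.*, vol. 66, pp. 847–849, 1991.

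[13] R. Hartshorne, *Algebraic Geometry*. Springer, 1977.

[14] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*. Princeton Univ. Press, 1970.
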